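\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newcommand{\argmax}{\operatornamewithlimits{argmax}}
\renewcommand{\Pr}{{\mathbb{P}}}
\newcommand{\Ex}{{\mathbb{E}}}
\newcommand{\Q}{{\mathbb{Q}}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\dep}{\operatorname{dep}}
\newcommand{\Bern}{\mathrm{Bern}}
\newcommand{\tA}{{\widetilde A}}
\newcommand{\tB}{{\widetilde B}}
\newcommand{\PC}{\mathsf{PC}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The Computational Seed Threshold for\\ Noisy Induced Subgraph Matching}
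\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A noisy copy of a dense random graph on $k$ vertices, hidden in a random graph on $n$ vertices, can be found by exhaustive search once $k\gg\log n$.
Practical algorithms need seeds, which are vertices whose matches are known in advance.
We determine how many.
For $k=n^{\gamma+o(1)}$ with $0\le\gamma<1$, and for every fixed edge density and correlation, the threshold is $\sigma^*\log n$, where $\sigma^*$ is given by an explicit formula in R\'enyi divergences.
Above the threshold, one gradient step of a suitably initialized matched filter recovers every vertex.
Below it, for $\gamma<1/2$, no polynomial-time algorithm can match even one further vertex, assuming the partite hypergraph planted clique conjecture.
For all $\gamma<1$, polynomials of degree $c\log^2 n$ fail below the same threshold, unconditionally.
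These results follow from a dichotomy for general vertex features, in which a single scalar separates the easy problems from the hard ones.
\end{abstract}

\section{Introduction}

An analyst often holds a small network, the template, and wants to locate it in a much larger network, the host.
The template might be a circuit traced in one brain and sought in another, or a group of accounts observed on one platform and sought on a second.
The copy in the host is rarely exact.
Usually a little is known beforehand: a few vertices have been matched by hand, or the vertices carry noisy attributes.

Sussman, Park, Priebe and Lyzinski~\cite{SPPL} treat this task as a graph matching problem.
In a correlated random graph model, they show that the global optimum of a centered and padded objective is the true embedding, even for templates exponentially smaller than the host.
They also point out that no efficient algorithm is known to find this optimum.
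Their gradient method, the matched filter, fails in simulations without seeds and succeeds with a handful.
Since the optimum is correct without seeds, the role of the seeds is purely computational.
This raises the question of how many seeds an efficient algorithm needs.

A large multiple of $\log n$ seeds is known to suffice~\cite{LFP,MX}.
For noiseless templates with $k=n^\gamma$ vertices, a small multiple of $\log(n/k)$ seeds is known to be too few for low-degree polynomials~\cite{BJRZ}.
To our knowledge, the threshold has not been located at any noise level.

We locate it for every fixed edge density $p$, every correlation $\rho>0$ and every $\gamma\in[0,1)$.
Let $\mathsf D_\alpha$ be the R\'enyi divergence of order $\alpha$ between the law of two corresponding edges and the law of two independent edges.
To first order, the critical number of seeds is
\begin{equation}\label{eq:intro}
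s^*=\sup_{0<\tau\le1}\ \frac{\log n-\tau^{-1}\log k}{\mathsf D_{1+\tau}} .
\end{equation}
For large templates this equals $\log(n/k)/\log(1+\rho^2)$.
Below a critical template size the supremum moves away from $\tau=1$, and more seeds are needed.
With $(1+\epsilon)s^*$ seeds, two matrix multiplications recover the entire embedding.
With $(1-\epsilon)s^*$ seeds and $\gamma<1/2$, an efficient algorithm that matched a single further vertex would refute the partite hypergraph planted clique conjecture of Brennan and Bresler~\cite{BB}.
For $\gamma\ge1/2$ we have no reduction, and our lower bound is against low-degree polynomials only.

Seeds are one kind of side information, and we prove the results for independent vertex features with an arbitrary joint law.
The difficulty of the problem is decided by one number $\Phi$, which is roughly the number of vertices matched correctly by guessing from the features alone.
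The problem is easy when $\Phi\gg\log n$ and hard when $\Phi\le n^{-\epsilon}$.
The main technical step is the reduction.
It produces the model up to a vanishing error in total variation, and it loses nothing in the exponent of $\Phi$.
This is what allows it to identify the constant in~\eqref{eq:intro}.

\section{Background for Seeded Subgraph Matching}

This section reviews the hardness assumption, earlier algorithms and the model.
We write $[n]=\{1,\dots,n\}$, and $\|M\|$ and $\|M\|_F$ for the operator and Frobenius norms.
Logarithms are natural unless marked otherwise.
The parameters $p\in(0,1)$ and $\rho\in(0,1]$ are fixed and known, and all limits are as $n\to\infty$.

\subsection{Contrasts with Planted Clique}

A planted clique can be found efficiently once it has about $\sqrt n$ vertices.
A random template appears to be harder to find.
In the noiseless case it is identifiable at a sharp threshold of order $\log n$~\cite{SCW}, yet Abram et al.~\cite{ABIKN} conjecture that it cannot be detected efficiently for any $k\le n^{1-\epsilon}$.
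Their cryptographic applications require hardness even after some vertices are leaked, and a leaked vertex is a seed.

Low-degree evidence for $k\le n^{1/2-\epsilon}$ appears in~\cite{ABIKN,Hul}.
The work closest to ours is by Bogdanov, Jones, Rosen and Zadik~\cite{BJRZ}, who treat $p=1/2$ and $\rho=1$.
They prove low-degree hardness for $k$ up to about $n^{1-\epsilon}$ with up to $(\epsilon/20)\log n$ leaked vertices, and they observe that $\log_2(2n)$ leaked vertices break it.
Their bound with $s$ leaked vertices contains the factor $2^sn^{-\epsilon}$, which already suggests the noiseless case of~\eqref{eq:intro}.

Our reduction starts from the following problem.

\begin{definition}[Partite planted clique]\label{def:pc}
Fix $r\ge2$ and $q\in(0,1)$, and take $K$ known parts of $m$ vertices each.
Under the null hypothesis, each $r$-set of vertices is a hyperedge independently with probability $q$.
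Under the alternative, one vertex is also chosen uniformly and independently from each part, and all $r$-subsets of the resulting set $S$ are made hyperedges.
Hypothesis $\PC(r,q)$ states that for every $\delta\in(0,1)$ and $K=\lfloor m^{1-\delta}\rfloor$, no randomized polynomial-time test has total error tending to zero along an infinite sequence of $m$.
\end{definition}

The clique here is polynomially smaller than the square root of the number of vertices.
Hardness for $q=1/2$ and every fixed $r\ge2$ is conjectured in~\cite[Conjecture 2.3]{BB}.

\subsection{Seeded Matching Algorithms}

The simplest seeded algorithms compare the adjacencies of two vertices to the seeds~\cite{LFP}.
Refinements use larger neighborhoods~\cite{MX} or tolerate incorrect seeds~\cite{YXL}.
Sharp statistical thresholds are known when nearly all vertices are seeds~\cite{FN}.
Side information has also been studied for attributed alignment~\cite{HTY} and for dense subgraph detection~\cite{KACS}.
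Dense graphs of equal size can be matched in polynomial time without any seeds~\cite{DL}, so the threshold studied here arises from the difference in sizes.

The matched filter of~\cite{SPPL} runs the FAQ algorithm~\cite{FAQ}, a gradient method over doubly stochastic matrices.
Fang, Sussman and Lyzinski~\cite{FSL} show, for graphs of equal size, that FAQ reaches the truth in two steps from a sufficiently informative start.
Our positive result uses this mechanism, with a start built from truncated likelihood ratios.

\subsection{Statistical Models}

We use the homogeneous case of the model in~\cite{SPPL}, where $k$ is denoted $n_c$, and we add vertex features.
Let $\nu$ be the law of two $\Bern(p)$ variables with correlation $\rho$.

\begin{definition}[Correlated template with features]\label{def:model}
Let $P$ be a distribution on a product of two finite sets, with strictly positive marginals $P_1$ and $P_2$.
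Draw a uniformly random injection $\pi:[k]\to[n]$.
Given $\pi$, generate adjacency matrices $A$ on $[k]$ and $B$ on $[n]$, and features $(a_i)_{i\in[k]}$ and $(b_u)_{u\in[n]}$, from the following independent pieces:
\begin{itemize}
\item $(A_{ij},B_{\pi(i)\pi(j)})\sim\nu$ for $i<j$, and $B_{uv}\sim\Bern(p)$ for all other pairs;
\item $(a_i,b_{\pi(i)})\sim P$ for $i\in[k]$, and $b_u\sim P_2$ for all other $u$.
\end{itemize}
We observe $(A,B,a,b)$.
The null law $\Q$ makes all edges and features independent, with the same marginals.
\end{definition}

The distribution $P$ may depend on $n$.
Write
\[
L(x,y)=\frac{P(x,y)}{P_1(x)P_2(y)},\qquad L_{iu}=L(a_i,b_u).
\]
We assume that in time polynomial in $n$ one can compute $k$, sample from $P$ and evaluate $L$.
As is customary, we treat real arithmetic and sampling from computed probabilities as exact.

Seeds are a special case.
Suppose the graphs have $k+s$ and $n+s$ vertices, and $s$ true pairs are known.
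Let $a_i,b_u\in\{0,1\}^s$ record the adjacencies of the other vertices to the seeds.
This gives Definition~\ref{def:model} with $P=\nu^{\otimes s}$.
The edges among the seeds are independent of everything else and can be dropped.

\section{Weighted Seeding}

Based on the features alone, the probability that $\pi(i)=u$ is roughly
\[
W_{iu}=\min\{1,L_{iu}/n\}.
\]
We measure the side information by the expected weight on the true pairs,
\begin{equation}\label{eq:phi}
\Phi=\Ex\sum_{i=1}^k W_{i\pi(i)}=k\,\Ex_P\min\{1,L/n\}.
\end{equation}
Uninformative features give $\Phi=k/n$.
Features that identify every vertex give $\Phi=k$.
The quantity $\Phi$ can be large even when every $W_{iu}$ is tiny.

\subsection{Theory}

The proofs of all theorems are in Appendix~\ref{app:proofs}.
We begin with the negative result.
When $\Phi$ is polynomially small, an efficient algorithm cannot name a single true pair, even a pair of its own choosing.

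\begin{theorem}\label{thm:hard}
For every $\epsilon\in(0,1)$ there are an integer $r$ and a constant $c>0$ with the following property.
Suppose that $k^2\le n^{1-\epsilon}$ and $\Phi\le n^{-\epsilon}$ for all large $n$, and assume $\PC(r,1/2)$.
Then every randomized polynomial-time algorithm that outputs a pair $(i,u)$ satisfies
\[
\Pr[u=\pi(i)]\le n^{-c}\qquad\text{for all large }n.
\]
If in addition $k\,P(L>n^{1-\epsilon}/k)\le n^{-\epsilon}$ for all large $n$, then the graph hypothesis $\PC(2,\min\{p,1-p\})$ can replace $\PC(r,1/2)$.
\end{theorem}

It is a standard observation that a partite clique can be turned into a given template by flipping the edges between suitable pairs of parts.
This handles side information that leaves each vertex with $m$ equally likely candidates.
Noisy seeds behave differently.
The posterior probabilities of the candidates range over many powers of $n$, and $\Phi$ can be dominated by rare vertices whose true match is unusually likely.
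A sharp reduction must reproduce all these scales without knowing which scale contains the true match.

We do this with a random decision tree for each template vertex.
The hidden clique selects a leaf, and the leaf names the match.
Likely candidates sit at shallow leaves and unlikely ones at deep leaves.
The construction borrows three known devices: using tuples as vertices, as in graph products~\cite{BS}; guessing a bounded number of clique vertices, as in~\cite{Mar}; and converting one Bernoulli law to another, as in~\cite{BBH}.

In the other direction, a logarithmic value of $\Phi$ is enough to recover everything, at any template size.

\begin{theorem}\label{thm:easy}
If $\Phi/\log n\to\infty$, then Algorithm~\ref{alg:filter} returns $\pi$ with probability $1-o(1)$.
\end{theorem}

The next result requires no conjecture and no restriction on $k$.
Say that a function of $(A,B,a,b)$ has \emph{host degree} at most $d$ if it is a polynomial of degree at most $d$ in the entries of $B$.
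Its coefficients may depend arbitrarily on the template and on all the features.

\begin{theorem}\label{thm:lowdeg}
Suppose that $\Phi\le1/4$ and $d\le\frac18\log^2(1/\Phi)$.
The event $\cE=\{L_{i\pi(i)}\le n\text{ for all }i\}$ has probability at least $1-\Phi$.
For all functions $f$ and $(f_{iu})_{i\in[k],u\in[n]}$ of host degree at most $d$,
\begin{align}
\big|\Ex[f\one_\cE]-\Ex_\Q f\big|&\le2\Phi^{1/4}\big(\Ex_\Q f^2\big)^{1/2},\label{eq:ld1}\\
\Big|\Ex\Big[\one_\cE\sum_i f_{i\pi(i)}\Big]\Big|&\le2\Phi^{1/4}\Big(\sum_{i,u}\Ex_\Q f_{iu}^2\Big)^{1/2}.\label{eq:ld2}
\end{align}
\end{theorem}

Inequality~\eqref{eq:ld1} is the usual low-degree criterion for hardness of detection~\cite{KWB}, with a rare event removed as in~\cite{FP}.
Inequality~\eqref{eq:ld2} says that the total response of a polynomial filter on the true pairs is small compared with its noise level.
When $\Phi\le n^{-\epsilon}$, the degree has order $\log^2 n$, without the $\log\log n$ loss in~\cite{BJRZ}.

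\begin{remark}
Recovery is at least as hard as detection when $k/\log n\to\infty$.
Given a proposed embedding, accept if its number of edge agreements exceeds the midpoint of the null and planted means.
The true embedding passes with high probability.
By Hoeffding's inequality, the $\Q$-probability that any embedding passes is at most $n^ke^{-\Omega(k^2)}=o(1)$.
\end{remark}

Finally, we specialize to seeds.
Let $\psi(\tau)=\tau\mathsf D_{1+\tau}$, that is,
\[
\psi(\tau)=\log\Big[p^2\Big(1+\rho\tfrac{1-p}{p}\Big)^{1+\tau}+2p(1-p)(1-\rho)^{1+\tau}+(1-p)^2\Big(1+\rho\tfrac{p}{1-p}\Big)^{1+\tau}\Big].
\]
This function is convex, with $\psi(0)=0$ and $\psi(1)=\log(1+\rho^2)$.
Its derivative $I=\psi'(0)>0$ is the mutual information of $\nu$.
Define
\begin{equation}\label{eq:sigma}
\sigma^*(\gamma)=\sup_{0<\tau\le1}\frac{\tau-\gamma}{\psi(\tau)}.
\end{equation}

\begin{theorem}[Seed threshold]\label{thm:seeds}
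Let $k=n^{\gamma+o(1)}$ with $0\le\gamma<1$ and $k/\log n\to\infty$.
Suppose there are $s=(\sigma+o(1))\log n$ seeds, where $\sigma\ge0$.
\begin{enumerate}
\item[(i)] If $\sigma>\sigma^*(\gamma)$, then Algorithm~\ref{alg:filter} returns $\pi$ with probability $1-o(1)$.
\item[(ii)] If $\sigma<\sigma^*(\gamma)$ and $\gamma<1/2$, then there are $r$ and $c>0$ such that, under $\PC(r,1/2)$, every randomized polynomial-time algorithm that outputs one non-seed pair is correct with probability at most $n^{-c}$ for all large $n$.
Hypothesis $\PC(2,\min\{p,1-p\})$ suffices if $\gamma=0$, or if $p=1/2$ and $\rho=1$.
\item[(iii)] If $\sigma<\sigma^*(\gamma)$, then $\Phi\le n^{-c}$ for some $c>0$ and all large $n$.
Hence \eqref{eq:ld1} and \eqref{eq:ld2} hold up to host degree $(c^2/8)\log^2 n$.
\end{enumerate}
\end{theorem}

\subsection{Computation}

Let $\tA$ and $\tB$ be the standardized adjacency matrices.
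They have zero diagonals and off-diagonal entries $(A_{ij}-p)/\sqrt{p(1-p)}$ and $(B_{uv}-p)/\sqrt{p(1-p)}$.
Up to scale, this is the oracle centering of~\cite{SPPL}.

\begin{algorithm}[ht]
\caption{One-step matched filter with weighted seeding.}\label{alg:filter}
\KwData{Template $A$, host $B$, features $a$ and $b$}
\nl $W_{iu}\leftarrow\min\{1,L_{iu}/n\}$, with row sums $W_{i+}$ and column sums $W_{+u}$\;
\nl $D_{iu}\leftarrow W_{iu}/\max\{1,W_{i+},W_{+u}\}$\;
\nl $G\leftarrow\tA D\tB$\;
\nl Return $\hat\pi(i)=\argmax_u G_{iu}$ for each $i\in[k]$\;
\end{algorithm}

The matrix $2G$ is the gradient of the relaxed objective $\tr(\tA D\tB D^T)$ at $D$.
When the row maxima of $G$ lie in distinct columns, they solve the linear assignment problem in the first step of FAQ.
The algorithm uses $kn$ evaluations of $L$ and $O(kn^2)$ arithmetic operations.
It needs no restarts.

\section{Examples}

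We now evaluate the threshold in several settings.

\subsection{Large and Small Templates}

Let $\gamma_c=1-\psi(1)/\psi'(1)$.
For $\gamma\ge\gamma_c$, convexity gives
\[
\psi(\tau)\ge\psi(1)-(1-\tau)\psi'(1)\ge\psi(1)\,\frac{\tau-\gamma}{1-\gamma},
\qquad\text{so}\qquad
\sigma^*(\gamma)=\frac{1-\gamma}{\log(1+\rho^2)}.
\]
For $\gamma<\gamma_c$, the ratio in~\eqref{eq:sigma} has negative derivative at $\tau=1$, and the threshold is strictly larger than this expression.
A small template is unlikely to contain the rare vertices that dominate $\Ex_PL$.
This is the freezing mechanism of the random energy model~\cite{Der}.
At $\gamma=0$ we have $\sigma^*=1/I$.

The two regimes have a simple form at weak correlation.
As $\rho\to0$, we have $\psi(\tau)=\frac12\rho^2\tau(1+\tau)(1+O(\rho))$ uniformly on $(0,1]$.
Therefore
\[
\lim_{\rho\to0}\rho^2\sigma^*(\gamma)=
\begin{cases}
2\big(\sqrt{1+\gamma}-\sqrt\gamma\big)^2,&\gamma\le1/3,\\
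1-\gamma,&\gamma\ge1/3.
\end{cases}
\]
The transition at $\gamma=1/3$ lies within the range covered by the reduction.

\subsection{Noiseless Templates}

For $p=1/2$ and $\rho=1$ we have $\psi(\tau)=\tau\log2$, so the threshold is $\log_2(n/k)$ seeds.
To first order, this is the number of leaked vertices that the planted random subgraph problem of~\cite{ABIKN,BJRZ} tolerates against low-degree polynomials.
For $\gamma<1/2$, hardness of recovery up to this number follows from the partite planted clique conjecture for graphs.

\subsection{Coarse Vertex Labels}

Suppose each vertex belongs to one of $N\le n$ equally likely regions.
The region of a template vertex is copied to its match with probability $\theta$ and is resampled otherwise.
Then $L\le N$, and
\[
\Phi=\frac kn\big(1+\theta^2(N-1)\big).
\]
For $k\le n^{1-\epsilon}$, the transition is therefore at $\theta^2N=(n/k)\,n^{o(1)}$.
With exact labels, it is enough that each region contain $o(k/\log n)$ host vertices on average.

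\section{Discussion}

The matched filter of~\cite{SPPL} depends on seeds, and our results indicate that every efficient method shares this dependence.
With a likelihood-weighted start, its first gradient step already succeeds down to the threshold.
For $\gamma<1/2$, under the stated conjecture, further iterations, polynomially many restarts and different relaxations cannot lower the leading constant.

Three questions remain open.
First, a reduction for $k\ge\sqrt n$ would establish hardness of the unseeded problem in that range, where the evidence known to us comes from low-degree polynomials.
Second, our bounds leave the window $n^{-o(1)}\le\Phi\le O(\log n)$, which affects the lower-order terms of the seed threshold.
Third, we have kept $p$ fixed.
In sparse graphs the vertices that dominate $\Phi$ may have no edges among them, and we expect a different threshold.

\appendix

\section{Auxiliary Results}

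We repeatedly use the identities
\begin{equation}\label{eq:ident}
\Ex_{x\sim P_1}L(x,y)=\Ex_{y\sim P_2}L(x,y)=1,\qquad \Ex_{P_1\otimes P_2}[Lf]=\Ex_Pf.
\end{equation}
The first proposition is a version of the Hanson--Wright inequality, proved by the decoupling argument of~\cite{RV}.

\begin{proposition}\label{prop:hw}
Let $(\xi_e,\zeta_e)$ be finitely many independent pairs of centered random variables, all bounded in absolute value by $\beta$.
Let $X=\sum_{e,f}M_{ef}\xi_e\zeta_f$.
There is $c=c(\beta)>0$ such that for all $t>0$,
\[
\Pr[|X-\Ex X|\ge t]\le4\exp\big(-c\min\{t^2/\|M\|_F^2,\ t/\|M\|\}\big).
\]
\end{proposition}

\begin{proof}
Hoeffding's inequality handles the terms with $e=f$.
The remaining sum $X'$ equals $4\Ex_V\sum_{e\in V,f\notin V}M_{ef}\xi_e\zeta_f$, where $V$ is a uniformly random set of indices.
For fixed $V$, all variables in this sum are independent.
Jensen's inequality and two applications of Hoeffding's lemma give
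\[
\Ex e^{\lambda X'}\le\max_V\Ex\exp(4\lambda\beta^2g^TM_{V,V^c}\,g'),
\]
where $g$ and $g'$ are independent standard Gaussian vectors.
In terms of the singular values $s_l$ of $M_{V,V^c}$, the expectation is $\prod_l(1-16\lambda^2\beta^4s_l^2)^{-1/2}$.
This is at most $\exp(16\lambda^2\beta^4\|M\|_F^2)$ when $32\lambda^2\beta^4\|M\|^2\le1$.
A Chernoff bound completes the proof.
\end{proof}

The second proposition evaluates $\Phi$ for seeds.

\begin{proposition}\label{prop:phi}
If $P=\nu^{\otimes s}$, $s=(\sigma+o(1))\log n$ and $k=n^{\gamma+o(1)}$, then $\Phi=n^{\eta+o(1)}$, where
\[
\eta=\min_{0\le\tau\le1}\{\gamma-\tau+\sigma\psi(\tau)\}.
\]
\end{proposition}

\begin{proof}
Let $\tau$ attain the minimum.
Since $\Ex_PL^\tau=e^{s\psi(\tau)}$, the density $L^\tau e^{-s\psi(\tau)}$ with respect to $P$ defines a product measure $P^{(\tau)}$, and
\[
\Phi=k\,n^{-\tau}e^{s\psi(\tau)}\,\Ex_{P^{(\tau)}}\min\{(L/n)^{-\tau},(L/n)^{1-\tau}\}.
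\]
The last minimum is at most $1$, which gives the upper bound.
Under $P^{(\tau)}$, Chebyshev's inequality gives $L/n=n^{\sigma\psi'(\tau)-1+o(1)}$ with probability $1-o(1)$.
By optimality of $\tau$, the exponent $\sigma\psi'(\tau)-1$ is zero if $0<\tau<1$, nonnegative if $\tau=0$, and nonpositive if $\tau=1$.
In each case the minimum is $n^{-o(1)}$ on this event.
\end{proof}

The third proposition introduces auxiliary labels that make the posterior of $\pi$ an exact product.
They add only $O(k^2/n)$ to the bound on its collision probabilities.

\begin{proposition}\label{prop:labels}
Let $k\le n/2$ and $\Delta=k^2/n+\Phi$.
From $(\pi,a,b)$ one can efficiently sample labels $\ell:[n]\to\{0,1,\dots,k\}$ with the following properties.
Given $(a,b,\ell)$, the vertices $\pi(1),\dots,\pi(k)$ are independent.
Their laws $\mu_i$ are efficiently computable, and $\mu_i$ has support $\ell^{-1}(i)$.
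Moreover:
\begin{enumerate}
\item[(a)] $\Ex\sum_i\|\mu_i\|_2^2\le108\Delta$.
\item[(b)] For large $n$, with probability at least $1-96\Delta-1/n$, every $i$ satisfies
\[
\mu_i(\pi(i))\le4n^{-1}(\log n)^2\max\{k,L_{i\pi(i)}\}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Define
\[
Z_u=k+\sum_{j=1}^k\min\{L_{ju},k\},\qquad
w_{iu}=\frac{\min\{L_{iu},k\}}{Z_u},\qquad
g_{iu}=Z_u\max\{1,L_{iu}/k\},
\]
and $w_{0u}=k/Z_u$.
Then $w_{iu}g_{iu}=L_{iu}$ for $i\in[k]$.
Set $\ell(\pi(i))=i$.
Independently for each other $u$, set $\ell(u)=i$ with probability $w_{iu}$, for $0\le i\le k$.

Almost surely $w_{\ell(u)u}>0$ for all $u$.
As a function of $\pi$, the probability of $(\pi,a,b,\ell)$ is proportional to
\[
\prod_i\one\{\ell(\pi(i))=i\}L_{i\pi(i)}\prod_{u\notin\pi([k])}w_{\ell(u)u}
\ \propto\ \prod_i\one\{\ell(\pi(i))=i\}\,g_{i\pi(i)}.
\]
Every map that respects the labels is injective.
The posterior is therefore a product, with $\mu_i(u)\propto\one\{\ell(u)=i\}g_{iu}$.

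Fix $i$ and condition on $\pi$ and $a$.
Put $g=g_{i\pi(i)}$, and put $X_v=\one\{\ell(v)=i\}g_{iv}$ for the $N=n-k$ vertices $v\notin\pi([k])$.
Then
\[
\mu_i(\pi(i))=\frac{g}{g+\sum_vX_v}.
\]
The $X_v$ are independent and identically distributed.
Since $w_{iv}g_{iv}=L_{iv}$, they satisfy $\Ex[X_vf(X_v)]=\Ex f(g)$ for every $f$.
Let $\phi$ be the conditional expectation of $\min\{1,g/n\}$.
Then $X_v\one\{X_v\le n\}$ has mean at least $1-\phi$ and second moment at most $n\phi$.
If $\phi\le1/4$, Chebyshev's inequality and $N\ge n/2$ give
\begin{equation}\label{eq:denominator}
\Pr\Big[\sum_vX_v<n/4\ \Big|\ \pi,a\Big]\le\frac{Nn\phi}{(N/4)^2}\le32\phi.
\end{equation}
The bound $32\phi$ is trivial if $\phi>1/4$.
It follows that $\Ex\mu_i(\pi(i))\le32\Ex\phi+\Ex\min\{1,4g/n\}\le36\Ex\phi$.

Now condition only on $\pi$, $a_i$ and $b_{\pi(i)}$.
By~\eqref{eq:ident}, the conditional mean of $Z_{\pi(i)}$ is at most $3k$.
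The conditional mean of $g$ is thus at most $3\max\{k,L_{i\pi(i)}\}$.
By concavity,
\[
\Ex\phi\le3k/n+3\Phi/k=3\Delta/k.
\]
Since $\Ex\|\mu_i\|_2^2=\Ex\mu_i(\pi(i))$, this proves (a).

Under the same conditioning, $Z_{\pi(i)}/k\le2+Y$, where $Y$ is a sum of independent $[0,1]$-valued variables with $\Ex Y\le1$.
Hence $\Ex e^Y\le e^{e-1}$, and $\Pr[Z_{\pi(i)}>k\log^2n]\le n^{-2}$ for large $n$.
Combining this with~\eqref{eq:denominator} and a union bound over $i$ proves (b).
\end{proof}

\section{Proofs of Main Results}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Set
\[
J=\lceil5/\epsilon\rceil+1,\qquad r=2J+1,\qquad C=2J,\qquad c=\frac{\epsilon}{40J}.
\]
Suppose an algorithm outputs a true pair with probability greater than $n^{-c}$ for infinitely many $n$.
We construct a test that contradicts $\PC(r,1/2)$.
Take a large such $n$, and put
\[
m=\lfloor n^{\epsilon/5}\rfloor,\qquad K_0=\lceil m^{1-1/J}\rceil,\qquad K=\lfloor m^{1-1/(3J)}\rfloor.
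\]
Then $n\le m^J$.
Choose a constant integer $t$ with
\[
\theta:=1-(1-2^{-t})^{C^2}\le\min\{p,1-p\},
\]
and let $C_1=16^JC^2t$.

Steps 1--5 describe one \emph{run}.
A run uses $J$ disjoint blocks of $K_0$ parts each and tries to return a vertex of the hidden clique $S$.
We analyze it under the alternative.
Step 6 combines many runs into a test.

\medskip\noindent\emph{Step 1: queries.}
Reserve $C_1r$ parts outside the blocks, and suppose for now that their clique vertices are known.
Arrange these vertices in $C_1$ disjoint $r$-tuples, called anchors.
Let $\beta$ be a set of vertices from the blocks with $1\le|\beta|\le2J$.
Its $h$-th \emph{query} is the $r$-set formed by $\beta$ and the first $r-|\beta|$ vertices of anchor $h$.
Different pairs $(\beta,h)$ give different $r$-sets.
Given $S$, all queries of a set $\beta\subseteq S$ are hyperedges.
All other queries are hyperedges independently with probability $1/2$.

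\medskip\noindent\emph{Step 2: features and depths.}
Sample $(a,b,\ell)$ as in Proposition~\ref{prop:labels}, discard the injection used to generate them, and compute the $\mu_i$.
Let $\kappa=\sum_i\|\mu_i\|_2^2$.
Abort if $\kappa>m^{-4}$.
Since $\Ex\kappa\le216n^{-\epsilon}$, this has probability $O(1/m)$.

Otherwise every $\mu_i(u)$ is at most $m^{-2}$.
Give $u\in\ell^{-1}(i)$ a provisional depth, the largest $j\in[J]$ with $m^{j+1}\mu_i(u)\le1$.
Let $\lambda'_{ij}$ be the $\mu_i$-mass at provisional depth $j$.
Then
\[
\sum_i\lambda'_{ij}\le m^{j+2}\kappa\le m^{j-2}.
\]
For $j<J$ this holds because each vertex at that depth has $\mu_i(u)>m^{-j-2}$.
For $j=J$ it holds because $\|\mu_i\|_2^2\ge1/n$, so the sum is at most $k\le n\kappa\le m^J\kappa$.

Choose $J_i$ to maximize $\lambda'_{ij}$ over $j$, so that $\lambda'_{iJ_i}\ge1/J$.
Let $\dep(u)$ be the smaller of $J_i$ and the provisional depth of $u$.
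Let $\lambda_{ij}$ be the $\mu_i$-mass with $\dep(u)=j$, and let $\bar\lambda_{ij}=\sum_{j'\ge j}\lambda_{ij'}$.
Since $\lambda_{ij}\le J\lambda'_{ij}$, we obtain
\begin{equation}\label{eq:depths}
m^{\dep(u)}\mu_i(u)\le\frac1m,\qquad
\bar\lambda_{ij}\ge\frac1J\quad(j\le J_i),\qquad
\sum_i\lambda_{ij}\le Jm^{j-2}.
\end{equation}

\medskip\noindent\emph{Step 3: decision trees.}
Independently for each $i\in[k]$ and $j\in[J]$, choose a uniformly random part $E_{ij}$ from block $j$.
For $1\le j\le J_i$, the nodes at depth $j$ in tree $i$ are the elements of $E_{i1}\times\dots\times E_{ij}$.
The ancestors of a node are its proper prefixes.
We associate with each node the set of its coordinates.

Mark all nodes independently.
A node at depth $j$ in tree $i$ receives the mark $u$ with probability $\mu_i(u)/\bar\lambda_{ij}$, for each $u\in\ell^{-1}(i)$ with $\dep(u)=j$.
It stays unmarked with the remaining probability $\bar\lambda_{i,j+1}/\bar\lambda_{ij}$.
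In particular, every node at depth $J_i$ is marked.
A \emph{leaf} is a marked node with no marked ancestor.

The clique has one vertex in each part.
The nodes of tree $i$ whose sets lie in $S$ therefore form one path, and this path contains exactly one leaf.
Define $\pi(i)$ to be the mark of this leaf.
The run does not know $\pi$.
Condition on $(a,b,\ell)$, on $S$ and on the chosen parts.
The variables $\pi(i)$ are then independent, and for $u\in\ell^{-1}(i)$ with $\dep(u)=j$,
\[
\Pr[\pi(i)=u]=\frac{\mu_i(u)}{\bar\lambda_{ij}}\prod_{j'<j}\frac{\bar\lambda_{i,j'+1}}{\bar\lambda_{ij'}}=\mu_i(u).
\]
Thus $\pi$ has exactly the posterior law.

Abort unless both of the following hold:
\begin{enumerate}
\item[(T1)] each host vertex is the mark of at most $C$ nodes;
\item[(T2)] each vertex set is associated with at most $C$ marked nodes, counted over all trees.
\end{enumerate}
Given $(a,b,\ell)$, each of these counts is a sum of independent Bernoulli variables.
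By~\eqref{eq:depths}, the count in (T1) has mean at most $J/m$.
For a set with one vertex in each of the first $j$ blocks, the count in (T2) has mean
\[
K_0^{-j}\sum_{i:J_i\ge j}\frac{\lambda_{ij}}{\bar\lambda_{ij}}\le J^2m^{-2}(m/K_0)^j\le\frac{J^2}{m}.
\]
A sum of independent Bernoulli variables with mean $x$ exceeds $C$ with probability at most $x^{C+1}$.
There are at most $m^J$ host vertices and at most $Jm^{2J}$ relevant sets.
The run therefore aborts at this step with probability $O(1/m)$.

\medskip\noindent\emph{Step 4: edges.}
Sample $A$ with independent $\Bern(p)$ edges.
Consider a pair of host vertices $u,v$ with distinct labels $i,j\in[k]$.
For each leaf marked $u$ and each leaf marked $v$, perform a \emph{trial}: inspect $t$ unused queries of the union of their sets.
The trial succeeds if all $t$ are hyperedges.
By (T1) there are at most $C^2$ trials.
Add independent dummy trials with success probability $2^{-t}$ until there are exactly $C^2$.
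Let $Y_{uv}$ indicate that at least one trial succeeds.

There are enough unused queries.
A set of size at most $2J$ is a union of two subsets in at most $16^J$ ways.
By (T2) it occurs in at most $16^JC^2$ trials, and these use at most $C_1$ queries.

Let $p_{ij}=p+\rho(A_{ij}-p)$, the probability under $\nu$ of a host edge given $A_{ij}$.
Draw
\begin{equation}\label{eq:kernel}
B_{uv}\sim
\begin{cases}
\Bern(p_{ij}),&Y_{uv}=1,\\[2pt]
\Bern\big((p-\theta p_{ij})/(1-\theta)\big),&Y_{uv}=0.
\end{cases}
\end{equation}
The second parameter lies in $[0,1]$ because $\theta\le\min\{p,1-p\}$.
Draw all remaining edges of $B$ independently from $\Bern(p)$.

Condition on $S$, $A$, $(a,b,\ell)$ and the marked trees.
The edges of $B$ are then independent, since no query is used twice.
If $(u,v)=(\pi(i),\pi(j))$, then one trial uses a subset of $S$.
In this case $Y_{uv}=1$ and $B_{uv}\sim\Bern(p_{ij})$.
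Otherwise, one of $u$ and $v$ marks no leaf whose set lies in $S$.
In this case $Y_{uv}\sim\Bern(\theta)$ and $B_{uv}\sim\Bern(p)$.

So $B$ has the conditional law required by Definition~\ref{def:model}.
The tuple $(\pi,A,B,a,b)$ can therefore be coupled with a sample from the model so that the two agree whenever the run does not abort.

\medskip\noindent\emph{Step 5: extracting a clique vertex.}
Apply the assumed algorithm to $(A,B,a,b)$ and obtain $(i,u)$.
Choose a uniformly random leaf marked $u$ and return its first coordinate.
If the run aborted or there is no such leaf, return an arbitrary vertex from the blocks.
If the run did not abort and $u=\pi(i)$, then by (T1) the returned vertex lies in $S$ with probability at least $1/C$.

Let $R=\lfloor m^{1/(2J)}\rfloor$, so that $n^{-c}$ has order $R^{-1/4}$.
For large $n$, a run returns a vertex of $S$ with probability at least
\begin{equation}\label{eq:run}
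\big(n^{-c}-O(1/m)\big)/C\ge2R^{-1/3}.
\end{equation}

\medskip\noindent\emph{Step 6: the test.}
Perform $R$ runs on disjoint collections of blocks, with common anchors and independent internal randomness.
This uses $RJK_0+C_1r\le K$ parts.
Accept if the $R$ returned vertices span at least $q\binom Rr+R^{3r/5}$ hyperedges, where $q=1/2$.
None of these $r$-sets was inspected by the runs, because every query contains an anchor vertex.

Under the null, for any fixed choice of anchors, Hoeffding's inequality bounds the acceptance probability by $\exp(-2R^{r/5})$.
Under the alternative, the runs are independent given the correct anchors.
By~\eqref{eq:run}, with probability $1-o(1)$ at least $R^{2/3}$ of the returned vertices lie in $S$.
On this event the conditional mean of the count exceeds $q\binom Rr$ by $\Omega(R^{2r/3})$.
Hoeffding's inequality then gives acceptance with probability $1-o(1)$.

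The final test tries all $m^{C_1r}$ choices of anchor vertices and all $n$ with $\lfloor n^{\epsilon/5}\rfloor=m$.
It accepts if any attempt accepts.
There are polynomially many attempts, so it runs in polynomial time and its null error tends to zero.
Its error under the alternative tends to zero along infinitely many $m$.
This contradicts $\PC(r,1/2)$.

\medskip\noindent\emph{The graph case.}
Assume also that $k\,P(L>n^{1-\epsilon}/k)\le n^{-\epsilon}$.
Keep the same $c$, and now set
\[
r=2,\quad q=\theta=\min\{p,1-p\},\quad m=\lceil kn^{\epsilon/2}\rceil,\quad R=\lfloor n^{\epsilon/4}\rfloor,\quad K=\lfloor m^{1-\epsilon/4}\rfloor.
\]
Since $m\le n$, we have $Rk\le K$.
Each run uses $k$ parts, one for each template vertex, and no anchors.

Sample $(a,b,\ell)$ as before.
For each $i$, divide $[0,1)$ into half-open intervals of lengths $\mu_i(u)$, and draw $U_i$ independently and uniformly from $(0,1]$.
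Mark the $z$-th vertex of part $i$ with the host vertex whose interval contains $(z-U_i)/m$.
Let $\pi(i)$ be the mark of the clique vertex in part $i$.
The $\pi(i)$ are again independent with laws $\mu_i$.

Call $u\in\ell^{-1}(i)$ \emph{light} if $\mu_i(u)\le1/m$.
A light vertex is used as a mark at most once.
For light marks $u,v$ with distinct labels, let $Y_{uv}$ be the indicator of the input edge between the two vertices they mark, and apply~\eqref{eq:kernel}.
Draw $A$ and all other host edges independently from $\Bern(p)$.
As in Step 4, $B$ has the correct conditional law whenever every $\pi(i)$ is light.

By Proposition~\ref{prop:labels}(b) and the assumptions, with probability $1-O(n^{-\epsilon})$ every $i$ satisfies
\[
\mu_i(\pi(i))\le4n^{-\epsilon}(\log n)^2/k\le1/m.
\]
Given the algorithm's output $(i,u)$, return a vertex marked $u$, or an arbitrary vertex of the run's parts if there is none.
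It lies in $S$ with probability at least $n^{-c}-O(n^{-\epsilon})\ge2R^{-1/3}$.
Edges between different runs are never inspected, so the counting test of Step 6 applies.
Trying every $n\le m^{2/\epsilon}$ that yields the given $m$ contradicts $\PC(2,q)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:easy}]
By symmetry, assume that $\pi(i)=i$.
Let $\omega=(\Phi/\log n)^{1/4}$, which tends to infinity.
All row and column sums of $D$ are at most $1$, so $\|D\|\le1$.

The sum $\sum_iW_{ii}$ has mean $\Phi$ and variance at most $\Phi$.
For $u\ne i$, the features $a_i$ and $b_u$ are independent, and~\eqref{eq:ident} gives
\[
\Ex W_{iu}^2\le\Ex[W_{iu}L_{iu}]/n=\Phi/(kn).
\]
Hence $\Ex\|W\|_F^2\le2\Phi$.
Next, let
\[
N_i=1+\sum_{u\ne i}W_{iu}+\sum_{j\ne i}W_{ji}\ \ge\ \max\{1,W_{i+},W_{+i}\}.
\]
By~\eqref{eq:ident}, $\Ex[N_i\mid a_i,b_i]\le3$, so $\Ex\sum_iW_{ii}N_i\le3\Phi$.
The Chebyshev, Markov and Cauchy--Schwarz inequalities now show that, with probability $1-o(1)$,
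\begin{equation}\label{eq:goodstart}
\|D\|_F^2\le\omega\Phi,\qquad
T:=\sum_iD_{ii}\ge\frac{(\sum_iW_{ii})^2}{\sum_iW_{ii}N_i}\ge\frac{\Phi}{4\omega}.
\end{equation}

Condition on features that satisfy~\eqref{eq:goodstart}.
This does not change the law of the edges.
We have
\[
G_{iu}=\sum_{j\ne i}\sum_{v\ne u}\tA_{ij}D_{jv}\tB_{vu}.
\]
A term has nonzero mean only if $\{i,j\}=\{u,v\}$.
Thus $\Ex G_{ii}\ge\rho(T-1)$, while $\Ex G_{iu}\le\rho$ for $u\ne i$.

Apply Proposition~\ref{prop:hw} with the pairs $e\subseteq[n]$ as indices and $(\xi_e,\zeta_e)=(\tA_e,\tB_e)$, where $\tA_e=0$ if $e\not\subseteq[k]$.
The coefficient matrix is a submatrix of $D$, reindexed and padded with zeros.
Therefore
\[
\Pr\big[|G_{iu}-\Ex G_{iu}|\ge\rho T/4\big]\le4e^{-\Omega(\Phi/\omega^3)}=4e^{-\Omega(\omega\log n)}.
\]
Since $T\to\infty$, a union bound over the $kn$ entries shows that $G_{ii}>G_{iu}$ for all $u\ne i$ with probability $1-o(1)$.
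\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lowdeg}]
A union bound gives $\Pr[\cE^c]\le k\,P(L>n)\le\Phi$.
Let $L'=L\one\{L\le n\}$, and put
\[
\chi=\Ex_{P_1\otimes P_2}(L')^2=\Ex_PL'\le n\Phi/k.
\]
Given $\pi$, the law of the data restricted to $\cE$ has density
\[
\prod_iL'(a_i,b_{\pi(i)})\prod_{i<j}\big(1+\rho\tA_{ij}\tB_{\pi(i)\pi(j)}\big)
\]
with respect to $\Q$.
Let $\cR_\pi$ be its orthogonal projection in $L^2(\Q)$ onto the functions of host degree at most $d$.
It is obtained by expanding the second product over sets $F$ of template pairs and keeping the terms with $|F|\le d$.
Products of standardized edges are orthonormal, so
\begin{equation}\label{eq:inner}
\langle\cR_\pi,\cR_{\pi'}\rangle
=\Ex_\Q\Big[\prod_iL'(a_i,b_{\pi(i)})L'(a_i,b_{\pi'(i)})\Big]
\sum_{\substack{|F|\le d\\ \pi(F)=\pi'(F)}}\rho^{2|F|}.
\end{equation}

We bound the first factor by a cycle decomposition, as in database alignment~\cite{CMK}.
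The two injections form a bipartite multigraph whose components are paths and cycles.
Let $U$ be the set of template vertices on cycles, and let $v=|U|$.
Integrating from one end with~\eqref{eq:ident} shows that a path contributes at most $1$.
A cycle through $j$ template vertices contributes $\tr((MM^T)^j)$, where $M_{xy}=\sqrt{P_1(x)P_2(y)}\,L'(x,y)$.
This is at most $\|M\|_F^{2j}=\chi^j$.
The first factor is thus at most $\chi^v$.

If $\pi(F)=\pi'(F)$, then the two injections map the vertex set of $F$ to the same set.
This vertex set therefore lies on cycles, and so in $U$.
With $N=\binom v2$, the second factor in~\eqref{eq:inner} is at most
\[
\sum_{j\le d}\binom Nj\le\sum_{j\le d}\frac{(Nd)^j}{(j!)^2}\le e^{2\sqrt{Nd}}\le e^{v\sqrt{2d}}.
\]

Let $\pi$ and $\pi'$ be independent and uniform.
Since $\pi(U)=\pi'(U)$, we have $\Pr[|U|=v]\le\binom kv/\binom nv\le(k/n)^v$.
Setting $z=\Phi e^{\sqrt{2d}}\le\sqrt\Phi\le1/2$, we obtain
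\[
\Ex_{\pi,\pi'}\big[\one\{|U|=v\}\langle\cR_\pi,\cR_{\pi'}\rangle\big]\le z^v.
\]
The function $\cR=\Ex_\pi\cR_\pi$ has $\Ex_\Q\cR=\Pr[\cE]\ge1-\Phi$.
Hence
\[
\Ex_\Q(\cR-1)^2\le\frac z{1-z}+2\Phi\le4\sqrt\Phi.
\]
Since $\Ex[f\one_\cE]-\Ex_\Q f=\langle f,\cR-1\rangle$, the Cauchy--Schwarz inequality gives~\eqref{eq:ld1}.

Finally, let $\cR_{iu}=\Ex_\pi[\one\{\pi(i)=u\}\cR_\pi]$.
Every $i$ with $\pi(i)=\pi'(i)$ lies in $U$, so
\[
\sum_{i,u}\Ex_\Q\cR_{iu}^2\le\sum_{v\ge1}vz^v=\frac z{(1-z)^2}\le4\sqrt\Phi.
\]
The expectation in~\eqref{eq:ld2} equals $\sum_{i,u}\langle f_{iu},\cR_{iu}\rangle$, and Cauchy--Schwarz completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:seeds}]
Let $\eta$ be as in Proposition~\ref{prop:phi}.

Suppose that $\sigma>\sigma^*(\gamma)$.
If $\gamma>0$, then $\gamma-\tau+\sigma\psi(\tau)$ is continuous and positive on $[0,1]$, so $\eta>0$.
If $\gamma=0$, convexity gives $\sigma^*=1/I$.
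The law of large numbers then gives $P(L\ge n)\to1$, so $\Phi=(1-o(1))k$.
In both cases $\Phi/\log n\to\infty$, and Theorem~\ref{thm:easy} proves (i).

Suppose that $\sigma<\sigma^*(\gamma)$.
Then $\eta<0$, which proves (iii) by Theorem~\ref{thm:lowdeg}.
If also $\gamma<1/2$, choose $\epsilon>0$ such that $\Phi\le n^{-3\epsilon}$ and $k^2\le n^{1-\epsilon}$ for large $n$.
Theorem~\ref{thm:hard} gives the first claim of (ii).

It remains to check the additional condition for the graph hypothesis.
If $\gamma=0$, Markov's inequality applied to $\min\{1,L/n\}$ gives
\[
k\,P(L>n^{1-\epsilon}/k)\le kn^{\epsilon}\Phi\le n^{-\epsilon}
\]
for large $n$.
If $p=1/2$ and $\rho=1$, then $L=2^s$ almost surely under $P$.
The bound $\Phi\le n^{-3\epsilon}$ then forces $L\le n^{1-3\epsilon}/k$, and the condition holds again.
\end{proof}

\end{document}
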